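\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{ex}{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathfrak d}
\newcommand{\eb}{\bar{\mathfrak e}}
\newcommand{\up}{\mathfrak u}
\newcommand{\lo}{\mathfrak l}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}
\allowdisplaybreaks

\title{Lipschitz Interpolation: Finite-Sample Optimality and Exact Risk Expansions under Bounded Stochastic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

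\begin{abstract}
This paper studies how close Lipschitz interpolation comes to the best estimator in the uniform norm when the noise is bounded and random. Huang, Roberts and Calliess bounded its risk on convex domains by an unspecified multiple of $(\log n/n)^{\alpha/(d+\eta\alpha)}$. In the first part, we show that the method is minimax up to a factor $2$ in accuracy and a factor $4$ in failure probability. This holds for every sample size, compact metric space and non-adaptive design, and the factor $2$ cannot be improved. In the second part, we expand its risk and the minimax risk on the unit cube. They share both the leading constant and a negative $\log\log n$ correction. For Lipschitz functions in dimension $d\ge2$ we also find the limiting failure probabilities, which are explicit and depend only on the edges and square faces of the cube. They show that Lipschitz interpolation stops being minimax at the third term. Under uniform noise, a windowed version attains the minimax expected risk in all three terms.
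\end{abstract}

\section{Introduction}

When the noise in a regression problem is bounded, the observations near the ends of the noise range can be more informative than local averages. Lipschitz interpolation \citep{sukharev,beliakov} is built on these observations. It computes the largest and the smallest Lipschitz function compatible with the data and predicts their midpoint. In control it is known as non-linear set membership \citep{milanese} or kinky inference \citep{calliess}, and it is valued because the two envelopes enclose the target with certainty.

Its statistical analysis is due to \citet{huang}. Suppose that the target is $\alpha$-H\"older on a convex body in $\R^d$, that the inputs have a density bounded below, and that the noise puts mass at least $\gamma v^\eta$ within distance $v$ of each end of its range. Their main result (Theorem 7) bounds the expected uniform error by $O((\log n/n)^{\alpha/(d+\eta\alpha)})$. They leave open the question of lower bounds, and that of rates when the Lipschitz constant is estimated.

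Related rates are known for regression with one-sided errors \citep{hall,jirak,drees,selk}. \citet{meister} relate non-regular regression to Poisson boundary models, and \citet{reiss} use a H\"older envelope to estimate linear functionals. On metric spaces, \citet{hong} prove upper bounds for the midpoint formula applied to locally averaged data. Exact leading constants in the uniform norm are classical for Gaussian noise \citep{korostelev,donoho,gaiffas}.

Neither a rate nor a leading constant says what happens at a given sample size, or separates estimators that agree to first order. The deterministic optimality of the midpoint \citep{sukharev,milanese} does not settle these questions either, since it lets the target be chosen after the data are seen. We address both:

\begin{itemize}
\item \textbf{(Main Result, finite samples)} On any compact metric space and for any $n$ and $t$, the worst-case probability that Lipschitz interpolation errs by $2t$ is at most four times the minimax probability of erring by $t$ (Theorem \ref{thm:finite}). No dimension, density or independence of the inputs is assumed. The factor $2$ is sharp (Proposition \ref{prop:sharp}).
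\item \textbf{(Main Result, asymptotics)} On the cube, the risk of Lipschitz interpolation and the minimax risk both equal
\[
L^*\Big(\frac{\log n-\log\log n+O(1)}{DAn}\Big)^{\alpha/D},\qquad D=d+\eta\alpha,
\]
where $L^*$ is the H\"older constant and $A$ is explicit (Theorem \ref{thm:two}). For $\alpha=1$ and $d\ge2$ we obtain the limit laws and the $O(1)$ term for Lipschitz interpolation. For uniform noise we obtain the minimax $O(1)$ term and an estimator attaining it (Theorem \ref{thm:three}).
\item The finite-sample guarantee holds with factor $4$ in place of $2$ when the Lipschitz constant is estimated from the data (Corollary \ref{cor:lacki}).
\end{itemize}

The word minimax refers here to one of two noise models. The first is the class of all noise laws with a given lower bound on their boundary mass, where the law may vary with the input. The second is i.i.d.\ uniform noise. Our upper bounds cover every law allowed by \citet{huang}. We do not claim optimality against an estimator that knows a particular non-uniform law.

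\section{Lipschitz Interpolation: Model \& Assumptions}

Let $(\X,\dd)$ be a compact metric space and $L^*>0$. The target $f$ belongs to the class $Lip(L^*,\dd)$ of real functions with $|f(x)-f(x')|\le L^*\dd(x,x')$. We observe the pairs $(s_i,\tilde f_i)$, where $\tilde f_i=f(s_i)+e_i$ and $i=1,\dots,n$.

\begin{ass}[Sampling]\label{ass:sampling}
The vector $(s_1,\dots,s_n)$ has a fixed law on $\X^n$, which does not depend on the target or on the noise law. Deterministic and dependent inputs are allowed.
\end{ass}

\begin{ass}[Noise]\label{ass:noise}
Given the inputs, the $e_i$ are independent with laws $Q(s_i,\cdot)$, where $Q$ is a Markov kernel into $[-\eb,\eb]$ and $\eb>0$. The distances $\xi_i=\eb+e_i$ and $\xi_i'=\eb-e_i$ to the two ends satisfy
\[
\PP(\xi_i<v\mid s_i)\ge F(v),\qquad \PP(\xi_i'<v\mid s_i)\ge F(v)\qquad(v\ge0).
\]
The profile $F$ equals $1$ on $(2\eb,\infty)$. On $[0,2\eb]$ it is of one of two kinds:
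\begin{itemize}
\item[(N1)] any continuous non-decreasing function with $F(0)=0$ and $F\le1/3$;
\item[(N2)] $F(v)=v/(2\eb)$, which forces the noise to be uniform.
\end{itemize}
\end{ass}

The next assumption is used only for asymptotic statements.

\begin{ass}[Polynomial profile]\label{ass:poly}
There are $\gamma,\eta>0$ and $\bar\epsilon\in(0,2\eb]$ such that $F(v)=\gamma v^\eta$ on $[0,\bar\epsilon]$.
\end{ass}

\begin{ex}
Every noise law in Theorem 7 of \citet{huang} falls under (N1) with $F(v)=\gamma\min(v,\bar\epsilon)^\eta$ and $\bar\epsilon$ small enough. Case (N2) has $\eta=1$ and $\gamma=1/(2\eb)$.
\end{ex}

\begin{defn}[Lipschitz interpolation]\label{def:li}
For a hyperparameter $L$, the ceiling and the floor are
\[
\up_n(x)=\min_i\{\tilde f_i+L\dd(x,s_i)\}+\eb,\qquad \lo_n(x)=\max_i\{\tilde f_i-L\dd(x,s_i)\}-\eb .
\]
The predictor is $\hat f_n=(\up_n+\lo_n)/2$. It uses neither $\eb$ nor $F$.
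\end{defn}

We work with the gaps $U=\up_n-f$ and $V=f-\lo_n$, that is,
\begin{equation}\label{eq:gaps}
\begin{aligned}
U(x)&=\min_i\{\xi_i+f(s_i)-f(x)+L\dd(x,s_i)\},\\
V(x)&=\min_i\{\xi_i'+f(x)-f(s_i)+L\dd(x,s_i)\}.
\end{aligned}
\end{equation}
For $L\ge L^*$ both are non-negative, and $\hat f_n-f=(U-V)/2$. Changing the signs of the target and of the noise exchanges them.

\begin{defn}[Risks]
For an estimator $\hat g$, put
\[
\pi_n(\hat g,t)=\sup_{f,Q}\PP(\norm{\hat g-f}\ge t),\qquad R_n(\hat g)=\sup_{f,Q}\E\norm{\hat g-f},
\]
where $f\in Lip(L^*,\dd)$ and $Q$ satisfies Assumption \ref{ass:noise}. Let $\pi_n^*(t)$ and $R_n^*$ be the infima over all estimators. These may be randomised and may know everything except $f$ and $Q$.
\end{defn}

The function $\pi_n^*$ encodes the minimax quantiles studied by \citet{ma}. Below, $c$ and $C$ denote positive constants that do not depend on $n$, $f$ or $Q$ and may change from line to line.

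\section{Finite-Sample Optimality and Convergence Rates}

\begin{defn}[Packings and holes]
A finite set $Z\subset\X$ is a \emph{$t$-packing} if $L^*\dd(z,z')\ge2t$ for distinct $z,z'\in Z$. The cones $\phi_{z,t}=(t-L^*\dd(z,\cdot))_+$, $z\in Z$, are then positive on disjoint sets. For a function $g\ge0$ put $p(g)=\prod_{i=1}^n(1-F(g(s_i)))$, and define
\[
H_n(t)=\sup_{Z\text{ a $t$-packing}}\E\Big[1-\prod_{z\in Z}\big(1-p(2\phi_{z,t})\big)\Big].
\]
\end{defn}

\begin{thm}\label{thm:finite}
Suppose that Assumptions \ref{ass:sampling} and \ref{ass:noise} hold. Let $L\ge L^*$ and $\kappa=(3L+L^*)/(2L^*)$. For all $n\ge1$ and $t>0$,
\[
\pi_n(\hat f_n,\kappa t)\le\sup_{f,Q}\PP\big(\max(\norm U,\norm V)\ge2\kappa t\big)\le2H_n(t)\le4\pi_n^*(t).
\]
In particular, $\pi_n(\hat f_n,2t)\le4\pi_n^*(t)$ when $L=L^*$.
\end{thm}

All our minimax lower bounds come from the following lemma. A prior made of independent signed cones is a classical device \citep{korostelev}. We allow unequal heights, which will be needed for expected risks.

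\begin{lem}\label{lem:lower}
Let $Z$ be a $\tau$-packing, $a_z,b_z\in(0,\tau]$ and $g_z=\phi_{z,a_z}+\phi_{z,b_z}$. For $\sigma\in\{+,-\}^Z$ let
\[
f_\sigma=\sum_{\sigma_z=+}\phi_{z,a_z}-\sum_{\sigma_z=-}\phi_{z,b_z}.
\]
Then $f_\sigma\in Lip(L^*,\dd)$, and there are admissible kernels $Q_\sigma$ with the following property. Let $t>0$ and $Z'\subset\{z:a_z+b_z\ge2t\}$. Draw independent fair signs on $Z'$ and fix the other signs arbitrarily. Then every estimator satisfies
\[
\PP(\norm{\hat g-f_\sigma}<t)\le\E\prod_{z\in Z'}\big(1-\tfrac12p(g_z)\big).
\]
\end{lem}

\begin{proof}
If $\phi_{z,\tau}(x)>0$ and $\phi_{z',\tau}(x')>0$ with $z\ne z'$, then
\[
|f_\sigma(x)-f_\sigma(x')|\le2\tau-L^*\dd(z,x)-L^*\dd(z',x')\le L^*\dd(x,x').
\]
Any other pair $x,x'$ involves at most one cone. Hence $f_\sigma\in Lip(L^*,\dd)$.

Next we define an admissible noise law $Q_g$ for each number $g\ge0$. Under (N2) it is the uniform law. Under (N1) and for $g\le2\eb$, let $\xi=\eb+e$ have law $dF$ on $[0,g]$, and split the remaining mass $1-F(g)$ equally between the points $g$ and $2\eb$. Each share is at least $1/3$, so Assumption \ref{ass:noise} holds. For $g>2\eb$ put $Q_g=Q_0$. If $e\sim Q_g$, the laws of $e$ and $g-e$ dominate a common measure of mass $1-F(g)$. This measure is the overlap of the two ranges under (N2), and the two atoms at $g-\eb$ and $\eb$ under (N1).

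Where $g_z(s)>0$, let $Q_\sigma(s,\cdot)$ be $Q_{g_z(s)}$ if $\sigma_z=-$ and its mirror image if $\sigma_z=+$. Use $Q_0$ elsewhere. Given the inputs, the observations with $g_z(s_i)>0$ form independent blocks indexed by $z$. The law of block $z$ depends only on $\sigma_z$, and its two possible laws are at total variation distance at most $1-p(g_z)$. The posterior is a product, so no rule recovers all signs on $Z'$ with conditional probability above $\prod_{z\in Z'}(1-p(g_z)/2)$. But if $\norm{\hat g-f_\sigma}<t$, comparing $\hat g(z)$ with $(a_z-b_z)/2$ recovers them all.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The first inequality follows from $|\hat f_n-f|\le\max(U,V)/2$.

For the second, fix $f$ and choose a packing greedily \emph{in increasing order of $f$}: let $z_j$ minimise $f$ over the compact set $\{x:L^*\dd(x,z_k)\ge2t\text{ for all }k<j\}$. By compactness this set is eventually empty, and we obtain a $t$-packing $Z$. Given $x$, let $z$ be the first chosen point with $L^*\dd(x,z)<2t$. The point $x$ was available when $z$ was chosen, so $f(z)\le f(x)$. By \eqref{eq:gaps},
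\[
U(x)\le U(z)+f(z)-f(x)+L\dd(x,z)<U(z)+2tL/L^* .
\]
Call $z$ \emph{occupied} if $\xi_i<2\phi_{z,t}(s_i)$ for some $i$. In that case
\[
U(z)\le\xi_i+(L+L^*)\dd(z,s_i)\le\frac{L+L^*}{2L^*}\big(\xi_i+2L^*\dd(z,s_i)\big)<\frac{L+L^*}{L^*}\,t .
\]
Since $U$ is continuous, $\norm U<2\kappa t$ whenever all points of $Z$ are occupied. Given the inputs, they are occupied independently, with probabilities at least $1-p(2\phi_{z,t})$. Hence $\PP(\norm U\ge2\kappa t)\le H_n(t)$, and the same holds for $V$.

For the third inequality, apply Lemma \ref{lem:lower} with $a_z=b_z=\tau=t$ and $Z'=Z$. The map $\theta\mapsto1-\prod_z(1-\theta p(g_z))$ is concave on $[0,1]$ and vanishes at $0$. Its value at $1/2$ is thus at least half its value at $1$, which gives $\pi_n^*(t)\ge H_n(t)/2$.
\end{proof}

The factor $2$ cannot be lowered, whatever constant replaces the factor $4$.

\begin{prop}\label{prop:sharp}
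Let $L=L^*=1$, and fix a profile $F$, $\kappa'<2$ and $\varepsilon>0$. There are a finite metric space, a design and $t>0$ with $\pi_n(\hat f_n,\kappa't)=1$ and $\pi_n^*(t)\le\varepsilon$.
\end{prop}

\begin{proof}
Let $n$ be even, let $B$ be a set of $5n$ points, and let $\mathcal S$ be the family of its subsets of size $3n$. On $\X=\{o\}\cup B\cup\mathcal S$, join $o$ to every point of $B$ and each $S\in\mathcal S$ to its elements. Give each edge length $\rho$ and use the path metric. Take $s_1=o$ and $s_2,\dots,s_n$ independent and uniform on $B$.

Some $S\in\mathcal S$ contains no input. It is at distance $2\rho$ from $s_1$ and $3\rho$ from the other inputs. For $f=-\dd(o,\cdot)$ we get $U(S)\ge4\rho$ and $V(S)\le2\eb$. So $\hat f_n$ always errs by at least $2\rho-\eb$.

Now let $f\in Lip(1,\dd)$ be arbitrary. Predict $\tilde f_1$ on $\{o\}\cup B$, and the median $M$ of $\tilde f_2,\dots,\tilde f_n$ on $\mathcal S$. Let $B_+$ consist of $3n$ points of $B$ with the largest values of $f$. By Hoeffding's inequality, more than half of $s_2,\dots,s_n$ lie in $B_+$, except with probability $e^{-(n-1)/50}$. Then $M\ge\min_{B_+}f-\eb$. Every $S$ contains a point $b$ with $f(b)\le\min_{B_+}f$, so $f(S)\le M+\rho+\eb$. By symmetry, the uniform error is at most $\rho+\eb$ with probability at least $1-2e^{-(n-1)/50}$. Take $t=\rho+2\eb$, with $n$ and $\rho$ large.
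\end{proof}

Theorem \ref{thm:finite} contains the rate of \citet{huang}, together with its converse.

\begin{cor}\label{cor:rate}
Let $\X\subset\R^d$ be a convex body and $\dd(x,x')=\Vert x-x'\Vert^\alpha$, for any norm and $\alpha\in(0,1]$. Let the inputs be i.i.d.\ with a density bounded below, and let Assumptions \ref{ass:noise} and \ref{ass:poly} hold. Put $D=d+\eta\alpha$. For fixed $L\ge L^*$, both $R_n(\hat f_n)$ and $R_n^*$ are of exact order $(\log n/n)^{\alpha/D}$.
\end{cor}

\begin{proof}
For $t$ below a fixed constant, a $t$-packing has at most $Ct^{-d/\alpha}$ points, and $\E F(2\phi_{z,t}(s_1))\ge ct^{D/\alpha}$. So $H_n(t)\le Ct^{-d/\alpha}\exp(-cnt^{D/\alpha})$. The error is bounded, and integrating this tail gives the upper bound.

Conversely, take a $t$-packing with $N\ge ct^{-d/\alpha}$ points. At least half of them have $\PP(\phi_{z,t}(s_1)>0)\le2/N$, and hence $\E p(2\phi_{z,t})\ge\exp(-Cnt^{D/\alpha})$. Let $w_i$ be independent uniform variables on $(0,1)$. Then $\E\prod_z(1-p(2\phi_{z,t}))$ is the probability that each of the disjoint sets $\{(s,w):w<F(2\phi_{z,t}(s))\}$ contains some $(s_i,w_i)$. Multinomial counts are negatively associated \citep{joag}, so this is at most $\prod_z(1-\E p(2\phi_{z,t}))$. The product tends to $0$ when $t$ is a small multiple of $(\log n/n)^{\alpha/D}$. Finally, $R_n^*\ge t\pi_n^*(t)\ge tH_n(t)/2$.
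\end{proof}

\section{Exact Risk Expansions and Limit Laws}

On the cube the factor $2$ disappears, and the comparison can be carried two terms beyond the leading constant.

\begin{ass}[Cube]\label{ass:cube}
The inputs are i.i.d.\ uniform on $\X=[0,1]^d$. The metric is $\dd(x,x')=|x-x'|^\alpha$, with the Euclidean norm and $\alpha\in(0,1]$. The hyperparameter is $L=L^*$.
\end{ass}

Define $D=d+\eta\alpha$, $J=\int_{|s|<1}(1-|s|^\alpha)^\eta\,ds$ and $A=2^{1-d}\gamma(2L)^\eta J$. For $y\in\R$ and $n$ large, put
\begin{align*}
t_n(y)&=L\Big(\frac{\log n-\log\log n+\log(DA)+Dy}{DAn}\Big)^{\alpha/D},\\
\lambda(y)&=d\,2^{d-1-1/\alpha}\,e^{-y}+\frac1{\sqrt3}\binom d2 2^{d-1-2/\alpha}\,e^{-2y}.
\end{align*}
For $\theta>0$, let $\mu_\theta$ be the mean of the distribution function $y\mapsto e^{-\theta\lambda(y)}$.

\begin{thm}\label{thm:two}
Suppose that Assumptions \ref{ass:noise}, \ref{ass:poly} and \ref{ass:cube} hold, with any $d\ge1$, $\alpha\in(0,1]$ and $\eta>0$.
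\begin{itemize}
\item[(a)] There is a constant $C$ such that $t_n(-C)\le R_n^*\le R_n(\hat f_n)\le t_n(C)$ for large $n$.
\item[(b)] For every $y\in\R$, $\ \sup_{f,Q}\PP(\norm{\up_n-f}\ge2t_n(y))\to1-e^{-\lambda(y)}$. The same holds for $\lo_n$.
\end{itemize}
\end{thm}

\begin{defn}[Windowed Lipschitz interpolation]
Let $\alpha=1$, $\ell=\lceil2\log\log n\rceil$ and $\bar r=t_n(\ell)/L$. The value $\hat f_n^{\loc}(x)$ is computed as in Definition \ref{def:li} from the observations with $|s_i-x|<\bar r$ only. If there are none, it is $\hat f_n(x)$.
\end{defn}

\begin{thm}\label{thm:three}
In the setting of Theorem \ref{thm:two}, let $\alpha=1$, $d\ge2$ and $y\in\R$.
\begin{itemize}
\item[(a)] Under (N1) and under (N2), $\ \pi_n^*(t_n(y))\to1-e^{-\lambda(y)/2}$.
\item[(b)] Under (N1), and under (N2) if $d\ge3$,
\[
\pi_n(\hat f_n,t_n(y))\to1-e^{-\lambda(y)},\qquad R_n(\hat f_n)=t_n(\mu_1+o(1)).
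\]
These statements remain true if the suprema are restricted to i.i.d.\ noise.
\item[(c)] Under (N2), $\ \pi_n(\hat f_n^{\loc},t_n(y))\to1-e^{-\lambda(y)/2}$, and
\[
R_n(\hat f_n^{\loc})=t_n(\mu_{1/2}+o(1)),\qquad R_n^*=t_n(\mu_{1/2}+o(1)).
\]
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorems \ref{thm:two} and \ref{thm:three}]
The proofs are given in Appendix \ref{app:main}.
\end{proof}

\begin{table}[ht]
\centering\small
\begin{tabular}{||l l l||}
\hline
Result & Setting & Precision\\
\hline\hline
\citet{huang} & Bounded noise, convex body & Upper bound on the rate\\
\citet{selk} & One-sided noise & Upper bound on the rate\\
\citet{korostelev} & Gaussian noise, $d=1$ & Leading constant\\
\hline
Theorem \ref{thm:finite} & Bounded noise, metric space & Factor $2$, every $n$\\
Theorem \ref{thm:two} & Bounded noise, cube & Constant and $\log\log n$ term\\
Theorem \ref{thm:three} & The same, $\alpha=1$, $d\ge2$ & Third term and limit law\\
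\hline
\end{tabular}
\caption{Guarantees in the uniform norm.}\label{tab}
\end{table}

Table \ref{tab} compares these results with earlier ones. Three points explain their form.

\begin{itemize}
\item \underline{The two terms of $\lambda$.} A $k$-dimensional face has room for about $r^{-k}$ cones of radius $r$, and a fraction $2^{k-d}$ of each lies in the cube. The faces that matter maximise $k2^{-k}$, so $k=1$ and $k=2$ tie in every dimension $d\ge2$. The factor $\sqrt3$ comes from the densest planar packing. Competition between faces is familiar from random coverage \citep{penrose}.
\item \underline{The worst target.} For constant $f$, $\alpha=1$ and uniform noise, $\norm U$ is essentially a Johnson--Mehl cover time. \citet{higgs} found its limit law on polygons and smooth domains. It has two components in the plane and a positive $\log\log n$ correction. Constant targets are far from the worst here, and the main work is to control all targets at once. We show that, at the level $t_n(y)$, only well-separated conical extrema of $f$ contribute, and each counts at most as much as a single point.
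\item \underline{The loss of Lipschitz interpolation.} For uniform noise and $d\ge3$,
\[
\frac{R_n(\hat f_n)}{R_n^*}=1+\frac{\mu_1-\mu_{1/2}+o(1)}{\log n},\qquad \tfrac12\log2<\mu_1-\mu_{1/2}<\log2 .
\]
The last bounds follow from $\lambda(y+\log2)<\lambda(y)/2<\lambda(y+\frac12\log2)$. At the bottom of a wide conical valley, distant observations make the floor almost exact, so $V$ does not offset a large $U$. The window discards these observations.
\end{itemize}

\section{Estimating the Lipschitz Constant}

The LACKI predictor $\hat f_n^{\mathrm{LACKI}}$ of \citet{calliess}, with known noise bound, uses Definition \ref{def:li} with
\[
L(n)=\max\Big\{0,\ \max_{\dd(s_i,s_j)>0}\frac{|\tilde f_i-\tilde f_j|-2\eb}{\dd(s_i,s_j)}\Big\}.
\]
\citet{huang} proved that it is consistent. Theorem \ref{thm:finite} makes it near-minimax at every sample size.

\begin{cor}\label{cor:lacki}
Under Assumptions \ref{ass:sampling} and \ref{ass:noise}, $\pi_n(\hat f_n^{\mathrm{LACKI}},4t)\le4\pi_n^*(t)$ for all $n$, $t$, $L^*$ and $F$.
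\end{cor}

\begin{proof}
We have $|\tilde f_i-\tilde f_j|\le2\eb+L(n)\dd(s_i,s_j)$ for all $i,j$. So the floor computed with $L(n)$ lies below the corresponding ceiling. Since $L(n)\le L^*$, both lie between the floor and the ceiling computed with $L^*$. The error is therefore at most $\max(U,V)$ for $L=L^*$, and Theorem \ref{thm:finite} applies with $\kappa=2$.
\end{proof}

\section{Conclusion}

Under bounded stochastic noise, Lipschitz interpolation is minimax up to a sharp factor $2$ in accuracy, with no geometric assumptions beyond compactness. On the cube it is minimax in the first two terms of the risk. For Lipschitz targets, uniform noise and $d\ge3$ it misses the third term, which a moving window recovers.

Some third-order constants remain open. For $\alpha<1$ or $d=1$, our argument does not keep the peaks and valleys of the target far enough apart, and we only bound the third term. For $\alpha=1$ and $d\ge2$, we have not determined it for $R_n^*$ under (N1), or for $R_n(\hat f_n)$ under (N2) with $d=2$.

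\appendix

\section{Proof of Theorems \ref{thm:two} and \ref{thm:three}}\label{app:main}

\subsection{Conventions and Poisson approximation}

Let $\ell=\lceil2\log\log n\rceil$. A \emph{level} is a number $t=t_n(y)$ with $|y|\le\ell$. Estimates are uniform in $f$ and $Q$, and also in the level unless $y$ is said to be fixed. Put $r=(t/L)^{1/\alpha}$ and $m=m(t)=Anr^D$, and write $t_0,r_0$ for the values at $y=0$. The definition of $t_n$ gives $r=n^{-1/D+o(1)}$ and
\begin{equation}\label{eq:scale}
m=m(t_0)+y\sim\frac{\log n}D,\qquad e^{-m}\sim re^{-y},\qquad t_n(y)=t_0\Big(1+\frac{\alpha y+o(1)}{\log n}\Big).
\end{equation}
All claimed limits are continuous in $y$, so we need not distinguish errors $>t$ from errors $\ge t$.

Realise $e_i$ as the $w_i$-quantile of $Q(s_i,\cdot)$, where the $w_i$ are independent uniform variables, independent of the inputs. Put $\zeta_i=(w_i/\gamma)^{1/\eta}$, $\zeta_i'=((1-w_i)/\gamma)^{1/\eta}$ and
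\[
\Pi=\{(s_i,\zeta_i):\zeta_i<4t_0\},\qquad\Pi'=\{(s_i,\zeta'_i):\zeta'_i<4t_0\}.
\]
Since $w_i<F(v)$ implies $\xi_i<v$, we have $\xi_i\le\zeta_i$ on $\Pi$. Likewise $\xi_i'\le\zeta_i'$ on $\Pi'$. Under (N2) both are equalities.

The total number of points is binomial with success probability $q=2\gamma(4t_0)^\eta$. It is within total variation distance $q$ of the Poisson law with the same mean \citep{barbour}, and the points are i.i.d.\ given their number. At a cost of $O(n^{-c})$ in any probability, we may thus treat $\Pi$ and $\Pi'$ as independent Poisson processes with intensity $n\,ds\,d(\gamma v^\eta)$.

\subsection{Valleys, peaks and clusters}\label{app:valley}

Fix $f$ and a level $t$. In this subsection and in Appendix \ref{app:tech}, divide lengths by $r$ and the values of $f$ by $t$. The domain becomes $\Omega=[0,1/r]^d$, and $|f(x)-f(s)|\le|x-s|^\alpha$. For $B\subset\Omega$ and a function $h\le1$, call $(B,h)$ \emph{empty} if $\Pi$ has no point $(s,\zeta)$ with $s\in B$ and $\zeta<2th(s)$. Then
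\begin{equation}\label{eq:void}
\PP\big((B,h)\text{ is empty}\big)=\exp\Big(-\frac{2^{d-1}m}{J}\int_Bh_+^\eta\Big).
\end{equation}
Let $W=1$ if $\alpha=1$, and $W=2^{1/\alpha}$ otherwise. With $B(x,W)$ the open Euclidean ball, define
\[
h_x(s)=1-\tfrac12\big(f(s)-f(x)+|s-x|^\alpha\big),\qquad B_x=\Omega\cap B(x,W),\qquad I(x)=\int_{B_x}(h_x)_+^\eta .
\]
We have $1-|s-x|^\alpha\le h_x(s)\le1$. Let $E_x$ be the event that $(B_x,h_x)$ is empty. By \eqref{eq:gaps}, a ceiling gap of at least $2t$ at $x$ implies $E_x$.

The \emph{type} $k$ of $x$ is the number of its coordinates in $[2,1/r-2]$. Moving each other coordinate to the nearer of $0$ and $1/r$ gives a point $x^\circ$ on a $k$-dimensional face, the \emph{face of $x$}. Let $\Gamma$ be the closed cone of directions that point into $\Omega$ from $x^\circ$. It is a copy of $\R^k\times[0,\infty)^{d-k}$.

Consider $\int_\Omega(1-|s-x|^\alpha)_+^\eta\,ds$. The part over $x+\Gamma$ equals $2^{k-d}J$. The slab between $x+\Gamma$ and the boundary, in the coordinate where $x-x^\circ$ is largest, adds at least $c|x-x^\circ|$. Hence
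\begin{equation}\label{eq:excess}
I(x)-2^{k-d}J\ge c|x-x^\circ|+\int_{B_x}\psi_x,\qquad \psi_x(s):=h_x(s)_+^\eta-(1-|s-x|^\alpha)_+^\eta\ge0 .
\end{equation}
Put $\delta=\ell^2/\log n$. Call $x$ a \emph{valley} if $k\in\{1,2\}$ and $I(x)-2^{k-d}J\le\delta$. A \emph{peak} is a valley of $-f$, and its events are defined with $\Pi'$.

By Lemma \ref{lem:sep}(i), for large $n$ the relation $|x-x'|\le C\delta$ is an equivalence on the valleys of each face. Its classes are the \emph{valley clusters}. Give each cluster $K$ a centre $z=x^\circ$, for some $x\in K$. By \eqref{eq:excess}, $K\subset B(z,C\delta)$. Centres on the same face are at least $2^{1/\alpha}-o(1)$ apart. Peak clusters are defined in the same way. If $\alpha=1$ and $d\ge2$, Lemma \ref{lem:sep}(ii) gives the same separation for the valley and peak centres together.

\subsection{Upper bounds on probabilities}\label{app:upper}

Give a cluster on a $k$-face the weight $e^{-2^{k-1}m}$. Let $\lambda_+$ and $\lambda_-$ be the total weights of the valley clusters and of the peak clusters.

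The cube has $d2^{d-1}$ edges and $\binom d22^{d-2}$ square faces. By Thue's theorem \citep{fejes}, a square of side $R$ holds at most $(2/\sqrt3+o(1))R^2$ points at mutual distance at least $1$, and the triangular lattice attains this. So an edge carries at most $(1+o(1))2^{-1/\alpha}r^{-1}$ valley centres, and a square face at most $(2/\sqrt3+o(1))2^{-2/\alpha}r^{-2}$. By \eqref{eq:scale},
\begin{equation}\label{eq:weights}
\lambda_\pm\le(1+o(1))\lambda(y),\qquad\text{and}\qquad\lambda_++\lambda_-\le(1+o(1))\lambda(y)\ \text{ if }\alpha=1,\ d\ge2 .
\end{equation}

We combine clusters by the Lov\'asz local lemma \citep[Lemma 5.1.1]{alon}. It states that if events $G_j$ have a dependency graph and $\PP(G_j)\le x_j\prod_{i\sim j}(1-x_i)$ with $x_j\in[0,1)$, then none occurs with probability at least $\prod_j(1-x_j)$. Suppose that the degrees are at most a constant $\Delta$, that $\PP(G_j)\le p_j$, and that $\bar p=\max_jp_j\to0$. Taking $x_j=p_j(1-2\bar p)^{-\Delta}$ gives
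\begin{equation}\label{eq:lll}
\PP(\text{no }G_j\text{ occurs})\ge\exp\Big(-(1+o(1))\sum_jp_j\Big).
\end{equation}
This applies to the events $E_K$ of Lemma \ref{lem:cluster}, since each depends only on the Poisson points within bounded distance of its centre. Lemma \ref{lem:rest} handles the points outside the clusters. We obtain
\begin{align}
\PP(\norm U<2t)&\ge e^{-(1+o(1))\lambda_+}-C(\log n)^{-2},\label{eq:one}\\
\PP(\norm U<2t,\ \norm V<2t)&\ge e^{-(1+o(1))(\lambda_++\lambda_-)}-C(\log n)^{-2}.\label{eq:both}
\end{align}
With \eqref{eq:weights}, these give the upper bounds on the probabilities in Theorems \ref{thm:two}(b) and \ref{thm:three}(b). For all $d$ and $\alpha$ they also give
\begin{equation}\label{eq:tail}
\PP(\norm{\hat f_n-f}>t_n(y))\le Ce^{-y}\qquad(0\le y\le\ell).
\end{equation}

\paragraph{The minimax failure probability.}
Let $\alpha=1$ and $d\ge2$, and fix $y$. Toss a fair coin and report either $\up_n-t$ or $\lo_n+t$. The error is at most $t$ if the corresponding gap is below $2t$ everywhere. By \eqref{eq:one}, convexity and \eqref{eq:weights}, this has probability at least
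\[
\tfrac12(e^{-\lambda_+}+e^{-\lambda_-})-o(1)\ge e^{-\lambda(y)/2}-o(1).
\]
This is the upper bound in Theorem \ref{thm:three}(a).

\paragraph{The windowed estimator.}
Assume also (N2), and return to the original units. Let $U^{\loc},V^{\loc}$ be the minima \eqref{eq:gaps} restricted to the window, with value $+\infty$ if it is empty. Since $W=1$ and every level is at most $L\bar r$, the inequality $U^{\loc}(x)\ge2t'$ implies $E_x$ at level $t'$, for every level $t'$. In particular \eqref{eq:tail} holds for $\hat f_n^{\loc}$ too.

Fix $y$, and let $K$ be a valley cluster at level $t$ with centre $z$ on a $k$-face. Let $V_K$ be the smallest mark of $\Pi'$ over $B(z,\bar r+C\delta r)$, or $4t_0$ if there is none. Then $V^{\loc}\ge V_K$ on $K$. The unit ball has volume $(d+1)J$ when $\alpha=\eta=1$. So $V_K$ is an exponential variable truncated at $4t_0$, with rate $(1+o(1))\nu$, where
\[
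\nu=2^{k-d}n\gamma(d+1)Jr^d=\tfrac12\,2^{k-1}m'(t).
\]
Put $t'=\min(t+V_K/2,\,t_n(\ell))$. If $x\in K$ has an empty window or $\hat f_n^{\loc}(x)-f(x)\ge t$, then $U^{\loc}(x)\ge2t'$. So the event $G_K$, defined as $E_K$ at level $t'$, occurs. Lemma \ref{lem:cluster} applies to $K$ at this level because $t'/t\to1$. By convexity of $m$,
\[
2^{k-1}\big(m(t')-m(t)\big)\ge\min(\nu V_K,\ \ell-y).
\]
Conditioning on $\Pi'$, we get
\[
\PP(G_K)\le(1+o(1))\,e^{-2^{k-1}m}\big(\E e^{-\nu V_K}+e^{y-\ell}\big)=\big(\tfrac12+o(1)\big)e^{-2^{k-1}m}.
\]
Peak clusters and negative errors are symmetric. The events $G_K$ are still local, so \eqref{eq:lll}, \eqref{eq:weights} and Lemma \ref{lem:rest} give
\[
\limsup_n\pi_n(\hat f_n^{\loc},t_n(y))\le1-e^{-\lambda(y)/2}.
\]

\subsection{Lower bounds on probabilities}\label{app:lower}

We use the original units. Let $\omega=t_0(\log n)^{-2/3}$ and $\tau=t_0+\omega$, which exceeds every level. Place an arithmetic progression on each edge and a triangular lattice on each square face, with spacing $(2\tau/L)^{1/\alpha}$. Keep the points whose free coordinates lie in $[\sqrt{r_0},1-\sqrt{r_0}]$. Points on different faces are then at least $\sqrt{r_0}$ apart, and we get a $\tau$-packing $Z$. Write $k(z)$ for the dimension of the face of $z$. Since $\tau/t\to1$,
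\begin{equation}\label{eq:sum}
\sum_{z\in Z}e^{-2^{k(z)-1}m}=(1+o(1))\lambda(y).
\end{equation}
The bound in Lemma \ref{lem:lower} equals $\E2^{-N}$, where $N$ counts the $z\in Z'$ such that $\Pi$ has no point below the graph of $g_z$. Hence
\begin{equation}\label{eq:bayes}
\PP(\norm{\hat g-f}<t)\le\prod_{z\in Z'}\big(1-\tfrac12e^{-M_z}\big)+O(n^{-c}),\qquad M_z=n\gamma\int_\X g_z^\eta .
\end{equation}
If $a_z=b_z=t$, then $M_z=2^{k(z)-1}m$. With \eqref{eq:sum}, this completes Theorem \ref{thm:three}(a) and the first claim of (c).

For expected risks we need priors that do not depend on the level. We give two, followed by a worst target for $\hat f_n$.

\paragraph{A prior for general $d,\alpha,\eta$.}
Use only the points of $Z$ on one edge. For $j=0,\dots,\ell$, choose disjoint groups of at least $c2^{-j}/r_0$ of them. Give group $j$ the heights $a_z=b_z=t_n(-j)$, and draw all signs independently and fairly. Applying \eqref{eq:bayes} to group $j$ gives, for every estimator,
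\begin{equation}\label{eq:prior1}
\PP(\norm{\hat g-f}<t_n(-j))\le\exp(-c(e/2)^j)+O(n^{-c}).
\end{equation}

\paragraph{A prior for uniform noise and $\alpha=1$.}
Draw $\theta_z$, $z\in Z$, independently and uniformly from $[-t_0-\omega,-t_0+\omega]\cup[t_0-\omega,t_0+\omega]$. Let $f=\sum_z\operatorname{sign}(\theta_z)\phi_{z,|\theta_z|}$. Given a level $t$, pair each negative value $-b$ with $a=2t-b$ whenever both lie in the support. By \eqref{eq:scale}, $\theta_z$ is paired with probability $1-|t-t_0|/\omega=1-o(1)$.

Condition on the pair containing $\theta_z$, or on $\theta_z$ itself if it is unpaired. The two members of a pair are equally likely, so \eqref{eq:bayes} applies with $Z'$ the set of paired points. As $\eta=1$, $a+b=2t$ and $|a-b|\le2\omega$,
\[
M_z=2^{k(z)-1}\,\frac{m(a)+m(b)}2=2^{k(z)-1}m(t)+O\big(m\omega^2/t^2\big)=2^{k(z)-1}m(t)+o(1).
\]
Averaging over the independent pairings and using \eqref{eq:sum}, we get
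\begin{equation}\label{eq:prior2}
\PP(\norm{\hat g-f}<t_n(y))\le e^{-(1+o(1))\lambda(y)/2}+O(n^{-c}).
\end{equation}

\paragraph{A worst target for Lipschitz interpolation.}
Take $f=L\min_{z\in Z}\dd(\cdot,z)$, and i.i.d.\ noise with the law $Q_{\bar\epsilon}$ from the proof of Lemma \ref{lem:lower}. Then $\xi_i=\zeta_i$ whenever either is below $4t_0$. For $z\in Z$, the triangle inequality gives $f(s)+L\dd(z,s)\ge\min(2L\dd(z,s),2\tau)$. So $U(z)\ge2t$ if $\Pi$ has no point below $2\phi_{z,t}$. By independence and \eqref{eq:sum},
\begin{equation}\label{eq:worst}
\PP\Big(\tfrac12\max_{z\in Z}U(z)<t_n(y)\Big)\le e^{-(1+o(1))\lambda(y)}+O(n^{-c}).
\end{equation}
This completes Theorem \ref{thm:two}(b).

If $s_i$ lies in the Voronoi cell of $z$, then $f(s_i)=L\dd(z,s_i)$, and so $V(z)\le\xi_i'$. There are two cases.
\begin{itemize}
\item Under (N1), $\PP(\xi_i'=0)\ge1/3$. Each cell has volume at least $cr_0^d$, and $nr_0^d\ge n^c$.
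\item Under (N2) with $\alpha=1$ and $d\ge3$, the cell contains every $s\in\X$ with $|s-z|<\sqrt{r_0}/2$ whose projection on the face of $z$ is within $r_0$ of $z$. As $k(z)<d$, its volume is at least $cr_0^{d-1/2}$. Hence $\PP(V(z)>t_0r_0^{1/4})\le\exp(-cr_0^{-1/4})$.
\end{itemize}
In both cases a union bound shows that, with probability $1-O(1/n)$,
\begin{equation}\label{eq:worst2}
\norm{\hat f_n-f}\ge\tfrac12\max_{z\in Z}U(z)-t_0r_0^{1/4}.
\end{equation}
The last term is $o(t_0/\log n)$, so it changes $y$ by $o(1)$. With \eqref{eq:worst}, this completes the first claim of Theorem \ref{thm:three}(b).

\subsection{Expected risks}

For a random variable $X\ge0$, define $Y\in[-\ell,\ell]$ by letting $t_n(Y)$ be $X$ clipped to $[t_n(-\ell),t_n(\ell)]$. By \eqref{eq:scale}, $\E t_n(Y)=t_n(\E Y+o(1))$. Moreover,
\begin{gather}
\E t_n(Y)-t_0\PP(X<t_n(-\ell))\le\E X\le\E t_n(Y)+\E[X;\,X>t_n(\ell)],\label{eq:clip}\\
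\E Y=\int_0^\ell\PP(X>t_n(y))\,dy-\int_{-\ell}^0\PP(X<t_n(y))\,dy.\label{eq:mean}
\end{gather}

\paragraph{Upper bounds.}
Let $X$ be the uniform error of $\hat f_n$ or $\hat f_n^{\loc}$. It is bounded by a constant. Split $\X$ into congruent cubes of diameter in $[r_0/2,r_0)$. For $C$ large, each cube contains an input with $\xi_i<Ct_0$ and one with $\xi_i'<Ct_0$, except with total probability $O(1/n)$. On this event $X\le(C+2)t_0$. By \eqref{eq:tail} and $\alpha<D$,
\[
\E[X;\,X>t_n(\ell)]\le Ct_0e^{-\ell}+C/n=o(t_0/\log n).
\]
Also $\E Y\le C$ by \eqref{eq:tail}, which proves the upper bound in Theorem \ref{thm:two}(a).

For Theorem \ref{thm:three}, insert the bounds of Section \ref{app:upper} into \eqref{eq:mean}. Use dominated convergence with \eqref{eq:tail} in the first integral, and Fatou's lemma in the second. This gives $\E Y\le\mu_1+o(1)$ for $\hat f_n$ and $\E Y\le\mu_{1/2}+o(1)$ for $\hat f_n^{\loc}$, uniformly in $f$ and $Q$.

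\paragraph{Lower bounds.}
Let $X$ be the variable in \eqref{eq:prior1}, \eqref{eq:prior2} or \eqref{eq:worst}. In each case $\PP(X<t_n(-\ell))=o(1/\log n)$, so \eqref{eq:clip} gives $\E X\ge t_n(\E Y+o(1))$.

Summing \eqref{eq:prior1} over $j$ gives $\E Y\ge-C$, which completes Theorem \ref{thm:two}(a). In the other two cases, the second integrand in \eqref{eq:mean} is at most $\exp(-ce^{-y})+O(n^{-c})$. Use dominated convergence there and Fatou's lemma in the first integral. Then \eqref{eq:prior2} gives $\E Y\ge\mu_{1/2}-o(1)$ for every estimator, which completes Theorem \ref{thm:three}(c). Likewise \eqref{eq:worst} gives $\E Y\ge\mu_1-o(1)$, and \eqref{eq:worst2} completes Theorem \ref{thm:three}(b). \qed

\section{Technical Lemmas}\label{app:tech}

We use the rescaled notation of Section \ref{app:valley}, and $\Pi$ is Poisson.

\begin{lem}\label{lem:rest}
With probability $1-O((\log n)^{-2})$, the event $E_x$ fails for every $x$ that is not a valley.
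\end{lem}

\begin{proof}
Split $\Omega$ into congruent cubes of diameter between $\varrho/2$ and $\varrho=(\log n)^{-1/(\alpha\min(\eta,1))}$. In each cube that contains a non-valley, choose one, $x_0$. For all $x$ in that cube, $h_x\ge h_{x_0}-\varrho^\alpha$ and $B_x\supset\Omega\cap B(x_0,W-\varrho)$. So each $E_x$ implies that $(\Omega\cap B(x_0,W-\varrho),\,h_{x_0}-\varrho^\alpha)$ is empty. The integral in \eqref{eq:void} for this pair is at least $I(x_0)-C/\log n$. Its probability is thus at most $C\exp(-2^{d-1}mI(x_0)/J)$.

At most $Cr^{-k}\varrho^{-d}$ of the chosen points have type $k$. By \eqref{eq:excess} and \eqref{eq:scale}, they contribute at most $(\log n)^Cr^{2^{k-1}-k}$. For $k\notin\{1,2\}$ the exponent of $r$ is positive, and this is $O(n^{-c})$. For $k\in\{1,2\}$ the exponent is zero, but $I(x_0)>2^{k-d}J+\delta$ gives an extra factor $e^{-c\ell^2}$. This decays faster than every power of $\log n$.
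\end{proof}

\begin{lem}\label{lem:sep}
(i) Any two valleys $x,x'$ satisfy $|x-x'|\le C\delta$ or $|x-x'|\ge2^{1/\alpha}-o(1)$.
(ii) If $\alpha=1$ and $d\ge2$, a valley $x$ and a peak $x'$ satisfy $|x-x'|\ge2-o(1)$.
\end{lem}

\begin{proof}
For a valley, $\int_{B_x}\psi_x\le\delta$ by \eqref{eq:excess}. The functions $\psi_x$ have a common modulus of continuity. A ball of radius $\varepsilon\le1$ centred in the closure of the convex set $B_x$ meets it in volume at least $c\varepsilon^d$. So $\psi_x=o(1)$ uniformly on that closure, and there
\begin{equation}\label{eq:cone}
h_x(s)_+=(1-|s-x|^\alpha)_++o(1).
\end{equation}
If $\alpha=1$, then $h_x$ is non-increasing along rays from $x$, and \eqref{eq:cone} extends to all of $\Omega$.

(i) Suppose that $\rho=|x-x'|^\alpha<2$. Then \eqref{eq:cone} applies at $s=x'$, and also with $x$ and $x'$ exchanged. Hence
\[
2-\rho=h_x(x')+h_{x'}(x)\le2(1-\rho)_++o(1),
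\]
so $\min(\rho,2-\rho)=o(1)$. It remains to treat the case $v=x'-x=o(1)$.

Let $T=\{s\in\Gamma:1/4<|s|<1/2\}$, so that $x+T\subset B_x\cap B_{x'}$. Put $\Delta_x(s)=f(x)+|s-x|^\alpha-f(s)\ge0$, so that $h_x(s)=1-|s-x|^\alpha+\Delta_x(s)/2$. On $x+T$ the mean value theorem gives $\psi_x\ge c\Delta_x$ and $\psi_{x'}\ge c\Delta_{x'}$. Therefore
\[
C\delta\ge\int_{x+T}|\Delta_x-\Delta_{x'}|\ge\inf_{b\in\R}\int_T\big|b+\alpha|s|^{\alpha-2}\,s\cdot v\big|\,ds-C|v|^2 .
\]
The infimum is a seminorm in $v$. If it vanishes, the odd function $|s|^{\alpha-2}s\cdot v$ is constant on $T$. As $k\ge1$, the set $T$ contains two opposite points, so the constant is $0$ and $v=0$. The infimum is thus at least $c|v|$, and $|v|\le C\delta$ follows.

(ii) By \eqref{eq:cone} for $f$ and for $-f$, on $B_x\cap B_{x'}$ we have
\[
f(s)=f(x)+|s-x|+o(1)=f(x')-|s-x'|+o(1).
\]
So $|s-x|+|s-x'|$ varies by only $o(1)$ there. Suppose that $|x-x'|\le2-2\varepsilon$ for a fixed $\varepsilon>0$, and let $z$ be the midpoint. Then $B_x\cap B_{x'}$ contains $\Omega\cap B(z,\varepsilon)$, hence a closed ball of radius $c\varepsilon$. As $d\ge2$, it contains a point at distance at least $c\varepsilon$ from a line through $x$ and $x'$. The sum of distances is at least $(|x-x'|^2+4c^2\varepsilon^2)^{1/2}$ at that point, and equals $|x-x'|$ at $z$. This is impossible for large $n$.
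\end{proof}

The last lemma shows that a whole cluster fails no more often than the tip of an exact cone. A first-order estimate would lose a factor $e^{Cm\delta}$, which is unbounded. Pairing opposite points cancels the first-order term.

\begin{lem}\label{lem:cluster}
Let $z$ lie on a $k$-face, with its free coordinates in $[1,1/r-1]$. Let $u=C\delta$ and let $K\subset\Omega\cap B(z,u)$ be non-empty. Let $E_K$ be the event that $(\Omega\cap B(z,1-4u),\,\inf_{x\in K}h_x)$ is empty. Then $E_x\subset E_K$ for all $x\in K$, and
\[
\PP(E_K)\le(1+o(1))\,e^{-2^{k-1}m}.
\]
\end{lem}

\begin{proof}
The inclusion is immediate. Choose coordinates in which $z=0$ and $\Omega$ agrees with $\R^k\times[0,\infty)^{d-k}$ on the unit ball. Extend $f$ to the unit ball so that it is even in each of the last $d-k$ coordinates. This preserves the H\"older condition. Add to $K$ its reflections in these coordinates. Then $h=\inf_{x\in K}h_x$ can only decrease, and it becomes even in these coordinates. By \eqref{eq:void}, it suffices to prove
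\begin{equation}\label{eq:goal}
\int_{|s|<1-4u}h_+^\eta\ge J-o(1/\log n).
\end{equation}

Put
\[
h^*=1-|s|^\alpha,\qquad\beta_1=(|s|+u)^\alpha-|s|^\alpha,\qquad\beta_2=(|s|^2+u^2)^{\alpha/2}-|s|^\alpha\le\beta_1 .
\]
Then $h\ge h^*-\beta_1$. For $x,x'\in K$, use $f(s)-f(x')\le|s-x'|^\alpha$ and $f(-s)-f(x)\le|s+x|^\alpha$ to get
\begin{align*}
h_x(s)+h_{x'}(-s)&\ge2-\tfrac12\big(|s-x|^\alpha+|s+x|^\alpha+|s-x'|^\alpha+|s+x'|^\alpha\big)\\
&\ge2-2(|s|^2+u^2)^{\alpha/2}.
\end{align*}
The second step uses concavity and the parallelogram law. Thus $h(s)+h(-s)\ge2(h^*-\beta_2)$. Let $b=(h^*-\beta_2-\min\{h(s),h(-s)\})_+$, which lies in $[0,\beta_1-\beta_2]$. The smaller of $h(\pm s)$ is at least $h^*-\beta_2-b$, and the larger is at least $h^*-\beta_2+b$.

For $|s|\le1/2$ we have $\beta_1\le u^\alpha$. For $1/2\le|s|\le1-4u$ we have $\beta_1\le2\alpha u$ and $h^*\ge\alpha(1-|s|)$. So $\beta_1\le h^*/2$ throughout, for large $n$, and Taylor's formula gives
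\[
\tfrac12\big(h(s)^\eta+h(-s)^\eta\big)\ge(h^*)^\eta-\eta(h^*)^{\eta-1}\beta_2-C(h^*)^{\eta-2}\beta_1^2 .
\]
We integrate this, using $\beta_1^2\le u^{1+\alpha}|s|^{\alpha-1}$ and $\beta_2\le\min(u^\alpha,u^2|s|^{\alpha-2})$. On $|s|\le1/2$ the two error terms contribute $O(u^{1+\alpha}\log(1/u))$. On $1/2\le|s|\le1-4u$, where $\beta_1^2+\beta_2\le Cu^2$, they contribute at most $Cu^2\int_{4u}^1v^{\eta-2}dv$. The integral of $(h^*)^\eta$ over the omitted shell $1-4u\le|s|<1$ is $O(u^{1+\eta})$. The total loss is
\[
O\big(u^{1+\min(\alpha,\eta)}\log(1/u)\big)=o(1/\log n),
\]
because $u=C\ell^2/\log n$. This proves \eqref{eq:goal}.
\end{proof}

\end{document}
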